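# The Sharp Query Complexity of OneMax and Mastermind

Claude

*Autonomous unpublished manuscript*

**Keywords:** Query Learning, Black-Box Complexity, Test Set Reuse, Coin Weighing, Mastermind

**Abstract.** Accuracy scores leak labels. We determine how many adaptively chosen score queries are needed to learn a hidden labeling of $n$ points with $q$ classes. For all $2\le q\le n/\log^7 n$ the answer is $(2+o(1))\,n\log q/\log n$, twice the counting bound. The case $q=2$ gives the leading constant in the black-box complexity of OneMax, previously known to lie between one and two. It also shows that adaptivity does not improve, to first order, on the coin-weighing schemes of the 1960s. With $q=n^\alpha$ classes adaptivity does help, by a factor tending to $1/(1-\alpha)$. Our lower bound comes from a limit on the total variance of the answers that a learner can elicit. It also yields the sharp constant for adaptive quantitative group testing, and for unbiased black-box algorithms of arity as small as $3\log\log n$.

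## 1 INTRODUCTION

A learner that is told how many of its predictions are correct can eventually work out every label. This happens when classifiers are repeatedly scored on one test set, when a black-box algorithm optimizes the OneMax function, and when a codebreaker plays Mastermind. A score on $n$ points takes $n+1$ values, so it could carry about $\log n$ bits. A query chosen in advance obtains only about half of these at best, because its score on a random target fluctuates by $O(\sqrt n)$. That argument does not apply to an *adaptive* learner, since conditioning on earlier scores makes the labels dependent. The resulting factor of two between the upper and lower bounds goes back to Erdős and Rényi (1963) and, to our knowledge, has remained open. We close it. An answer far from its predicted value must move the learner's averaged posterior a long way, and such moves are paid for by a fall in the entropy of that distribution. The available entropy is too small for the typical answer to have variance much above $n$. We then show that the resulting rate is attainable even with nearly $n$ classes, where queries chosen in advance fall far short of it. Throughout this range, a score is worth half of $\log n$ bits.

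## 2 RELATED WORK

With two classes, our problem is that of identifying counterfeit coins with a spring scale. Erdős and Rényi (1963) showed that non-adaptive schemes need $(2-o(1))n/\log n$ weighings. Lindström (1965) and Cantor and Mills (1966) gave matching constructions. The adaptive problem reappeared as the black-box complexity of OneMax (Droste et al., 2006; Anil and Wiegand, 2009), whose leading constant Doerr et al. (2011) place between one and two. Lehre and Witt (2012) introduced the more restrictive unbiased model. There, Doerr and Winzen (2012) reached order $n/\log n$ with arity $\log n$, and Bulanova and Buzdalov (2018) obtained the constant two as an upper bound at that arity. The survey of Doerr (2018) notes that no constant-factor improvement of the counting bound was known, even at arity two.

For more classes, Chvátal (1983) found the order of the query complexity when $q\le n^{1-\epsilon}$. Doerr et al. (2016) improved the bounds for larger $q$, and Martinsson and Su (2024) determined the order for every $q$. Jiang and Polyanskii (2019) obtained the sharp non-adaptive constant for fixed $q$. A factor of two has also separated the bounds for finding a sparse hidden set, where the adaptive algorithm of Bshouty (2009) matches the non-adaptive lower bound of Djackov (1975). In machine learning, score queries model the reuse of a test set (Blum and Hardt, 2015; Feldman et al., 2019).

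Our proofs draw on several earlier ideas. Lauw et al. (2019) use Pinsker's inequality to bound the excess mass that an averaged distribution puts on a set in terms of its entropy deficit. We apply that inequality between consecutive posteriors and sum over time, as Neyman (2013) does for martingales of probabilities and Russo and Van Roy (2016) do for Thompson sampling. What we add is that the answer to a counting query *equals* a multiple of such a mass. Dependence balance bounds limit the value of feedback on multiple-access channels in a related way (Kramer and Gastpar, 2006). Our algorithm for many classes bisects intervals of positions and serves several depths with one query, as Martinsson and Su (2024) do. Its schedule, its random queries and their analysis are new, and they give the sharp constant.

## 3 QUERY FRAMEWORK

### 3.1 The Learning Problem

A problem consists of a finite **ground set** $\Omega$, a **class** $\mathcal C$ of $k$-element subsets of $\Omega$, and a family of permitted **queries** $A\subseteq\Omega$. A **target** $Z\in\mathcal C$ is hidden, and the answer to $A$ is $|A\cap Z|$. We write $p=k/|\Omega|$ and $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the binary logarithm. Entropy $H$ and divergence $D_{\mathrm{KL}}$ use natural logarithms.

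In **label recovery**, $\Omega=[n]\times[q]$, and a string $x\in[q]^n$ is identified with the set $\{(i,x_i):i\in[n]\}$. Targets and queries are strings, so $k=n$, $p=1/q$, and the answer is the number of correct labels. This is black-peg Mastermind. For $q=2$ it is OneMax, which is equivalent to coin weighing up to one query.

In **subset recovery**, also called quantitative group testing, $\Omega=[m]$, every $k$-element set is a possible target, and every query is permitted.

### 3.2 The Learning Algorithm

An algorithm may be randomized, and we do not limit its computation. It is **adaptive** if queries may depend on earlier answers, and **non-adaptive** otherwise.

An algorithm for OneMax is **unbiased of arity $r$** if its first query is uniform and each later query is generated from at most $r$ earlier queries by a random operator that is equivariant under the isometries of the Hamming cube. It chooses the operator and its arguments from the scores alone (Lehre and Witt, 2012).

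### 3.3 Measuring Performance

Let $Q(n,q)$ be the least worst-case expected number of queries of an adaptive algorithm that always identifies the target in label recovery. Let $G(m,k)$ be the same quantity for subset recovery. Black-box complexity also requires the target to be queried, which adds at most one query. We write $U_r(n)$ for the black-box complexity of OneMax among unbiased algorithms of arity $r$. Finally, $Q^{\mathrm{na}}(n,q)$ is the least number of non-adaptive queries with which every target can be identified with probability at least $1/2$.

## 4 KNOWN BOUNDS

We first record two results for comparison. Our proofs do not use them.

**Theorem 4.1 (OneMax Within a Factor of Two; see Doerr et al., 2011).**
$$(1-o(1))\frac{n}{\log n}\le Q(n,2)\le(2+o(1))\frac{n}{\log n}.$$

**Theorem 4.2 (Order of Mastermind; Chvátal, 1983; Martinsson and Su, 2024).** *For $2\le q\le n$, $Q(n,q)=\Theta(n\log q/\log n)$.*

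We do use the following two classical inequalities.

**Theorem 4.3 (Pinsker's Inequality; see Cover and Thomas, 2006).** *For distributions $P,P'$ on $\Omega$ and $A\subseteq\Omega$,*
$$(P(A)-P'(A))^2\le\tfrac12D_{\mathrm{KL}}(P\,\|\,P').$$

**Theorem 4.4 (Littlewood–Offord Inequality; Erdős, 1945).** *A sum of $J$ nonzero real numbers with independent uniform signs vanishes with probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}$.*

## 5 MAIN RESULTS

We begin with a lower bound for arbitrary classes and then match it in three settings. All proofs appear in the Appendix.

**Definition 5.1 (Averaged Posterior).** Run a deterministic algorithm on a random target $Z$, and let $Y_1,Y_2,\dots$ be the answers. The *averaged posterior* after $t$ queries and the *predicted answer* to query $t$ are
$$\overline P_t(\omega)=\frac1k\Pr(\omega\in Z\mid Y_1,\dots,Y_t),\qquad \widehat Y_t=\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}].$$

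Thus $\overline P_t$ is the posterior law of a uniformly chosen element of the target. It is a distribution on $\Omega$, so it usually has far less entropy than the posterior on $\mathcal C$.

**Theorem 5.1 (Variance Budget).** *For every distribution of $Z$ on $\mathcal C$, every deterministic adaptive algorithm and every $T$,*
$$\sum_{t=1}^T\mathbb E(Y_t-\widehat Y_t)^2\le\frac{k^2}{2}\Big(H(\overline P_0)-\mathbb E H(\overline P_T)\Big)\le\frac{k^2}{2}\ln\frac1p .$$

The final bound does not depend on $T$. For OneMax it is $O(n^2)$. Spread over about $n/\log n$ queries, it leaves an average conditional variance of $O(n\log n)$, only a logarithmic factor above that of a random query.

**Theorem 5.2 (Success Probability Bound).** *Let $Z$ be uniform on $\mathcal C$. For every $\sigma\ge1$, a randomized adaptive algorithm making at most $T\ge1$ queries outputs $Z$ with probability at most*
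$$\frac{k^2\ln(1/p)}{2T\sigma^2}+\frac{(6\sigma)^T}{|\mathcal C|}.$$

**Corollary 5.3 (Twice the Counting Bound).** *Fix $\gamma>0$. Suppose that $p\le1/2$ and $\ln|\mathcal C|\ge\gamma k\ln(1/p)$. As $k\to\infty$, there is*
$$T_0=\left(2-O\Big(\frac{\log\log k}{\log k}\Big)\right)\frac{\log|\mathcal C|}{\log k}$$
*such that every algorithm making at most $T_0$ queries identifies a uniform target with probability $O(1/\log k)$. In particular, an algorithm that is always correct makes at least $(2-o(1))\log|\mathcal C|/\log k$ queries in expectation.*

The corollary permits every subset of $\Omega$ as a query. It also shows that settling for a small constant probability of success does not lower the leading constant. We now turn to matching algorithms.

**Theorem 5.4 (Complexity of Label Recovery).** *Uniformly over $2\le q\le n/\log^7n$,*
$$Q(n,q)=(2+o(1))\frac{n\log q}{\log n}.$$
*The lower bound holds for all $q\ge2$.*

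In particular, the black-box complexity of OneMax is $(2+o(1))n/\log n$. For $q\le n$, the lower bound also holds in the original game of Mastermind, where white pegs count correct labels in wrong positions. The displayed formula therefore holds for that game too.

**Corollary 5.5 (Value of Adaptivity).** *If $\log q/\log n\to\alpha\in[0,1)$, then*
$$\frac{Q^{\mathrm{na}}(n,q)}{Q(n,q)}\to\frac1{1-\alpha}.$$

A query chosen in advance has a score of variance about $n/q$. Adaptivity can raise the typical variance to $n^{1+o(1)}$ and no further. It therefore helps to first order only when $q$ is polynomially large.

**Theorem 5.6 (Complexity of Subset Recovery).** *As $k\to\infty$, uniformly over $m\ge2k$,*
$$G(m,k)=(2+o(1))\frac{\log\binom mk}{\log k}.$$

Independent random queries attain this bound, so adaptivity gives no first-order gain at any sparsity.

Our last result shows that the optimal constant for OneMax is attainable in the unbiased model at very small arity.

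**Theorem 5.7 (Unbiased Complexity of OneMax).** *For every $r\ge3\log\log n$,*
$$U_r(n)=(2+o(1))\frac n{\log n}.$$

Table 1 compares these results with the published bounds.

**Table 1:** Leading constants for adaptive algorithms.

| Problem | Unit | Earlier bounds | This paper |
|---|---|---|---|
| OneMax, coin weighing | $n/\log n$ | between 1 and 2 | 2 |
| Mastermind, $q=n^\alpha$, $0<\alpha<1$ | $n\log q/\log n$ | between 1 and $O(1)$ | 2 |
| Subset recovery, $k=o(m)$ | $\log\binom mk/\log k$ | between 1 and 2 | 2 |
| Unbiased OneMax, arity $\lceil3\log\log n\rceil$ | $n/\log n$ | between 1 and $O(\log n/\log\log n)$ | 2 |

## CONCLUSION

The entropy of the averaged posterior limits the total variance of the answers to counting queries, however the queries are chosen. This doubles the counting bound. Together with matching algorithms, it gives the asymptotic query complexity of OneMax, of Mastermind with up to $n/\log^7n$ colors, and of quantitative group testing.

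Some cases remain. For Mastermind with $q=n$ we raise the lower bound to $(2-o(1))n$ but do not determine the constant. Nor do we determine it for unbiased algorithms of arity below $3\log\log n$. Our algorithm for many classes is randomized and decodes by exhaustive search, and it would be interesting to reach the same constant deterministically in polynomial time.

## APPENDIX

**Lemma A.1 (Few typical transcripts).** *Let $Z$ be uniform on $\mathcal C$. Suppose a deterministic algorithm makes $T$ queries and $\sum_t\mathbb E(Y_t-\widehat Y_t)^2\le S$. Then, for every $\sigma\ge1$, it outputs $Z$ with probability at most*
$$\frac{S}{T\sigma^2}+\frac{(6\sigma)^T}{|\mathcal C|}.$$

*Proof.* A transcript is a sequence of answers $y=(y_1,\dots,y_T)$ of positive probability. The prediction $\widehat y_t$ is a function of $y_1,\dots,y_{t-1}$. Call $y$ typical if $\sum_t(y_t-\widehat y_t)^2\le T\sigma^2$. By Markov's inequality, the transcript is atypical with probability at most $S/(T\sigma^2)$.

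Give $y$ the weight $\prod_t\exp(-(y_t-\widehat y_t)^2/2\sigma^2)$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. So for every real $a$,
$$\sum_{j\in\mathbb Z}e^{-(j-a)^2/2\sigma^2}\le1+\sigma\sqrt{2\pi}.$$
Summing over $y_T,y_{T-1},\dots,y_1$ in turn bounds the total weight by $(1+\sigma\sqrt{2\pi})^T$. A typical transcript has weight at least $e^{-T/2}$. Hence there are at most $(\sqrt e\,(1+\sigma\sqrt{2\pi}))^T\le(6\sigma)^T$ typical transcripts. Each leads to one output, which is correct for at most one target. ∎

**Lemma A.2 (Vanishing of a symmetric sum).** *Let $D_1,\dots,D_d$ be independent symmetric random variables with $\sum_i\Pr(D_i\ne0)\ge\mu>0$. Then*
$$\Pr\Big(\sum_iD_i=0\Big)\le(1+\mu/2)^{-1/2}.$$

*Proof.* Let $J$ count the nonzero terms. Given the values $|D_i|$, their signs are independent and uniform, so Theorem 4.4 applies. For $J=2j$ its bound is
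$$\prod_{i\le j}\frac{2i-1}{2i}\le\prod_{i\le j}\sqrt{\frac{2i-1}{2i+1}}=(2j+1)^{-1/2},$$
and for $J=2j-1$ it takes the same value as for $J=2j$. Thus the probability is at most $\mathbb E(J+1)^{-1/2}\le(\mathbb E[1/(J+1)])^{1/2}$. Finally,
$$\mathbb E\frac1{J+1}=\int_0^1\mathbb E s^J\,ds\le\int_0^1e^{-\mu(1-s)}ds=\frac{1-e^{-\mu}}\mu\le\frac1{1+\mu/2},$$
where the last step is the inequality $e^{-\mu}\ge(2-\mu)/(2+\mu)$. ∎

The next lemma is the random-query argument of Erdős and Rényi (1963), in the generality we need.

**Lemma A.3 (Recovery from independent queries).** *Suppose that $p\le1/2$ and $h:=\ln|\mathcal C|\ge k\ln(1/p)$. Let $s>0$, and let $A$ be a random query such that all $Z,Z'\in\mathcal C$ satisfy*
$$\Pr(|A\cap Z|=|A\cap Z'|)\le(1+|Z\setminus Z'|/s)^{-1/2}.$$
*Put $w_0=k/(3\log(2k))$ and*
$$\tau=\left\lceil\frac{2(h+\ln k)}{\ln(1+w_0/s)}\right\rceil .$$
*For every target $Z$, with probability at least $1-2/k$, no other member of $\mathcal C$ is consistent with the answers to $\tau$ independent copies of $A$.*

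*Proof.* Let $Z'\ne Z$ and $w=|Z\setminus Z'|$. If $w\ge w_0$, then $Z'$ is consistent with probability at most $e^{-h}/k$. These sets contribute at most $1/k$ to a union bound.

If $w<w_0$, concavity gives $\ln(1+w/s)\ge(w/w_0)\ln(1+w_0/s)$. So $Z'$ is consistent with probability at most $e^{-wh/w_0}$. Since $p\le1/2$,
$$h/w_0\ge3\ln(1/p)\,(1+\log k)\ge3(\ln(1/p)+\ln k)=3\ln|\Omega|.$$
At most $|\Omega|^{2w}$ sets $Z'$ have a given value of $w$. These sets therefore contribute at most $\sum_{w\ge1}|\Omega|^{-w}\le1/k$. ∎

**Theorem 5.1 (Variance Budget).** *For every target distribution and every deterministic adaptive algorithm,*
$$\sum_{t=1}^T\mathbb E(Y_t-\widehat Y_t)^2\le\frac{k^2}{2}\Big(H(\overline P_0)-\mathbb E H(\overline P_T)\Big)\le\frac{k^2}{2}\ln\frac1p .$$

*Proof.* Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$. The query $A_t$ is determined by $\mathcal F_{t-1}$, and its answer $Y_t=|A_t\cap Z|$ is determined by $\mathcal F_t$. Therefore
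$$k\overline P_t(A_t)=\mathbb E[Y_t\mid\mathcal F_t]=Y_t,\qquad k\overline P_{t-1}(A_t)=\mathbb E[Y_t\mid\mathcal F_{t-1}]=\widehat Y_t .$$
By Theorem 4.3,
$$(Y_t-\widehat Y_t)^2\le\frac{k^2}2D_{\mathrm{KL}}(\overline P_t\,\|\,\overline P_{t-1}).$$
We have $\mathbb E[\overline P_t\mid\mathcal F_{t-1}]=\overline P_{t-1}$. In particular, $\overline P_t$ vanishes almost surely wherever $\overline P_{t-1}$ does, and
$$\mathbb E\big[D_{\mathrm{KL}}(\overline P_t\,\|\,\overline P_{t-1})\mid\mathcal F_{t-1}\big]=H(\overline P_{t-1})-\mathbb E[H(\overline P_t)\mid\mathcal F_{t-1}].$$
Taking expectations and summing over $t$ gives the first inequality.

For the second, $H(\overline P_0)\le\ln|\Omega|$. Also $H(\overline P_T)\ge\ln k$, because every value of $\overline P_T$ is at most $1/k$. ∎

**Theorem 5.2 (Success Probability Bound).** *With at most $T$ queries, a uniform target is identified with probability at most $k^2\ln(1/p)/(2T\sigma^2)+(6\sigma)^T/|\mathcal C|$, for every $\sigma\ge1$.*

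*Proof.* Condition on the algorithm's internal randomness, and add queries so that it makes exactly $T$. Then apply Lemma A.1 with the bound of Theorem 5.1. ∎

**Corollary 5.3 (Twice the Counting Bound).** *If $p\le1/2$ and $\ln|\mathcal C|\ge\gamma k\ln(1/p)$, then some $T_0=(2-O(\log\log k/\log k))\log|\mathcal C|/\log k$ queries give success probability only $O(1/\log k)$. An algorithm that is always correct needs $(1-o(1))T_0$ queries in expectation.*

*Proof.* Let $h=\ln|\mathcal C|$, so that $h\ge\gamma k\ln2$. Set
$$\sigma=\sqrt k\ln k,\qquad T_0=\left\lfloor\frac{h-\ln k}{\ln(6\sigma)}\right\rfloor .$$
Since $\ln(6\sigma)=\frac12\ln k+O(\ln\ln k)$, this $T_0$ has the stated form. Theorem 5.2 bounds the success probability by
$$\frac{h}{2\gamma T_0\ln^2k}+\frac1k=O(1/\log k).$$
An algorithm that is always correct thus stops within $T_0$ queries with probability $O(1/\log k)$, which gives the bound on its expectation. ∎

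**Theorem 5.4 (Complexity of Label Recovery).** *For $2\le q\le n/\log^7n$, $Q(n,q)=(2+o(1))n\log q/\log n$. The lower bound holds for all $q\ge2$.*

*Proof.* **Lower bound.** Apply Corollary 5.3 with $k=n$, $p=1/q$ and $|\mathcal C|=q^n$.

For the game with white pegs and $q\le n$, restrict $\mathcal C$ to the strings with the most common histogram of labels. The total number of pegs depends only on the histograms of the query and the target, so white pegs now reveal nothing new. There are $\binom{n+q-1}{q-1}\le\min\{(n+1)^q,4^n\}$ histograms. Using the first bound for $q\le\sqrt n$ and the second otherwise, we get $\ln|\mathcal C|=(1-o(1))n\ln q$. So Corollary 5.3 gives the same lower bound.

For the upper bound, it suffices to give a procedure with the stated number of queries that never returns a wrong target and reports failure with probability $o(1)$. We then repeat it until it succeeds. Assume throughout that $n$ is large.

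**Few labels.** Let $q\le2^{\sqrt{\log n}}$, and draw a query $x$ uniformly from $[q]^n$. If $z$ and $z'$ differ in $w$ positions, their scores differ by a sum of $w$ independent symmetric terms $\mathbb 1[x_i=z_i]-\mathbb 1[x_i=z_i']$. Each is nonzero with probability $2/q$. By Lemma A.2, the hypothesis of Lemma A.3 holds with $s=q$. Here $\ln(1+w_0/q)=(1-o(1))\ln n$, so $(2+o(1))n\log q/\log n$ queries suffice.

**Many labels: parameters.** Now let $q>2^{\sqrt{\log n}}$. Let $M=2^L$ be the least power of two that is at least $q\log n$. Let $N=2^\lambda$ be the greatest power of two that is at most $n/\log^2n$. Then
$$L=(1+o(1))\log q,\qquad\lambda=(1-o(1))\log n,\qquad V:=N/M\ge\tfrac14\log^4n .$$
In particular, both $L$ and $\lambda-L$ tend to infinity.

Append fewer than $N$ dummy positions with known labels, so that the length $n'$ is a multiple of $N$. The algorithm adds their contribution to each score itself. Divide the positions into $R=n'/N$ consecutive *batches* of length $N$. A *block* is a dyadic interval within a batch. Its histogram $f_I(a)$ is the number of positions in the block $I$ whose true label is $a$.

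**Initialization.** Query the string that is 1 everywhere. For every block $I$ of length $M$ and every label $a\ne1$, query the string that is $a$ on $I$ and 1 elsewhere. This reveals each difference $f_I(a)-f_I(1)$, and hence $f_I$, since $\sum_af_I(a)=M$. The cost is at most $1+qn'/M=O(n/\log n)$, which is $o(n\log q/\log n)$.

**Rounds.** There are $R+L-1$ rounds. In round $t$, batch $b$ is *active* if $0\le t-b<L$, and its *level* is then $j=L-(t-b)$. Its blocks of length $2^j$ are the active blocks. Their histograms are known when the round starts, and the round determines the histograms of their halves. Distinct active batches have distinct levels. After its round at level 1, all labels of a batch are known.

A round consists of
$$\tau=\left\lceil\frac{2N(L+7)}{\lambda-2}\right\rceil$$
independent queries of the following form. For every active block $I$, independently draw two labels $a_I,a_I'$ from the distribution $f_I/|I|$. Write $a_I$ on the left half of $I$ and $a_I'$ on the right half. Write 1 on all inactive batches, whose contribution to the score is known.

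Since $(R+L)N=(1+o(1))n$, the rounds use
$$(R+L-1)\tau\le(2+o(1))\frac{n\log q}{\log n}$$
queries in total. It remains to show that they all succeed with high probability.

**Candidates.** Fix a round, and suppose that the earlier rounds succeeded. A *candidate* $g$ assigns to every active block $I$ an integer vector $g_I$ with $0\le g_I\le f_I$ and $\sum_ag_I(a)=|I|/2$. This is a proposed histogram for the left half of $I$. Under $g$, the block contributes $g_I(a_I)+f_I(a_I')-g_I(a_I')$ to the score. The true candidate $g^*$ is consistent with every answer. The procedure reports failure if any other candidate is also consistent with all $\tau$ answers.

For $g\ne g^*$, define
$$\Delta_I=g_I-g_I^*,\qquad w_I=\tfrac12\|\Delta_I\|_1,\qquad\mu(g)=\sum_I\frac{w_I}{|I|}.$$
The entries of $\Delta_I$ sum to zero, so its positive and negative parts each sum to the integer $w_I\le|I|/2$. There are fewer than $N$ active blocks, so $1/M\le\mu(g)\le N$.

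The candidate $g$ is consistent with one answer exactly when
$$\sum_I\big(\Delta_I(a_I)-\Delta_I(a_I')\big)=0 .$$
The terms are independent and symmetric. Since $|\Delta_I|\le f_I$, each of the events $\Delta_I(a_I)>0$ and $\Delta_I(a_I)<0$ has probability at least $w_I/|I|$. Whatever $a_I'$ is, at least one of these events forces the term to be nonzero. By Lemma A.2, $g$ is consistent with the whole round with probability at most
$$(1+\mu(g)/2)^{-\tau/2}.\tag{1}$$

**Counting candidates.** Encode $g$ by a set of positions, as follows. Whenever $\Delta_I(a)>0$, take $\Delta_I(a)$ positions with true label $a$ from the right half of $I$. Whenever $\Delta_I(a)<0$, take $-\Delta_I(a)$ such positions from the left half. These positions exist because $0\le g_I\le f_I$. For the fixed target, the resulting set determines $g$, and it has $2w_I$ elements in $I$.

For a power of two $u\in[1/M,N]$, let $K(u)$ be the number of candidates with $\mu(g)\le u$. The set encoding such a candidate has at most $2Mu$ elements. Hence
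$$\log K(u)\le2Mu\log(n'+1)\le4Mu\log n.\tag{2}$$

The set also has at most $2^{j+1}u$ elements in the batch of level $j$. Suppose that $u=N/2^y$ with $0\le y\le L$. At most $L-y+2$ levels satisfy $j\ge y-1$, and each of them allows at most $2^N$ subsets. A level $j=y-1-i$ with $i\ge1$ allows only subsets of size at most $N2^{-i}$, and there are at most $(e2^i)^{N2^{-i}}$ of these. Since $\sum_{i\ge1}2^{-i}(i+\log e)<4$,
$$\log K(N/2^y)\le N(L-y+6).\tag{3}$$

**Union bound.** Put $E(u)=(\tau/2)\log(1+u/4)$. By (1), the probability that some candidate with $u/2<\mu(g)\le u$ is consistent is at most $K(u)2^{-E(u)}$. We distinguish three ranges.

*Case 1: $V\le u\le N$.* Write $u=N/2^y$ with $0\le y\le L$. Since $L+7\le\lambda-2$,
$$E(u)\ge N(L+7)\frac{\lambda-2-y}{\lambda-2}\ge N(L+7-y).$$
By (3), $K(u)2^{-E(u)}\le2^{-N}$.

*Case 2: $V^{1/3}\le u<V$.* By (3), $\log K(u)\le\log K(V)\le6N$. Moreover,
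$$E(u)\ge\frac{NL}\lambda\Big(\frac{\lambda-L}3-2\Big)\ge N\Big(\frac{\min\{L,\lambda-L\}}6-2\Big)\ge7N.$$
Again $K(u)2^{-E(u)}\le2^{-N}$.

*Case 3: $1/M\le u<V^{1/3}$.* Concavity gives $\log(1+u/4)\ge u/V^{1/3}$. Also $\tau/2\ge N/\log n=MV/\log n$. Therefore
$$E(u)\ge\frac{MuV^{2/3}}{\log n}\ge6Mu\log n .$$
By (2), $K(u)2^{-E(u)}\le n^{-2Mu}\le n^{-2}$.

There are $O(\log n)$ values of $u$ and $O(\log^2n)$ rounds. The procedure thus fails with probability $O(n^{-2}\log^3n)$. ∎

**Corollary 5.5 (Value of Adaptivity).** *If $\log q/\log n\to\alpha\in[0,1)$, then $Q^{\mathrm{na}}(n,q)/Q(n,q)\to1/(1-\alpha)$.*

*Proof.* By Theorem 5.4, it suffices to show that
$$Q^{\mathrm{na}}(n,q)=(2+o(1))\frac{n\log q}{\log(n/q)}.$$
Uniform queries satisfy the hypothesis of Lemma A.3 with $s=q$ for every $q$, as shown above. Since $\ln(1+w_0/q)=(1-o(1))\ln(n/q)$, this gives the upper bound.

For the lower bound, condition on the algorithm's randomness and let the target be uniform. Each $Y_t$ is binomial with parameters $n$ and $1/q$, so $\mathbb E(Y_t-\widehat Y_t)^2\le\operatorname{Var}Y_t\le n/q$. Apply Lemma A.1 with $S=Tn/q$ and $\sigma=\sqrt{n/q}\,\ln n$. The success probability is at most $1/\ln^2n+1/n$ whenever
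$$T\le\frac{n\ln q-\ln n}{\ln(6\sigma)}=(2-o(1))\frac{n\log q}{\log(n/q)}.\qquad∎$$

**Theorem 5.6 (Complexity of Subset Recovery).** *As $k\to\infty$ with $m\ge2k$, $G(m,k)=(2+o(1))\log\binom mk/\log k$.*

*Proof.* Since $\binom mk\ge(m/k)^k$, Corollary 5.3 applies with $\gamma=1$ and gives the lower bound.

For the upper bound, let $A$ be a uniformly random subset of $[m]$. Pair the $w$ elements of $Z\setminus Z'$ with those of $Z'\setminus Z$. Then $|A\cap Z|-|A\cap Z'|$ is a sum of $w$ independent symmetric terms, each nonzero with probability $1/2$. By Lemma A.2, Lemma A.3 applies with $s=4$, and it gives $\tau=(2+o(1))\log\binom mk/\log k$. Repeating until only one target is consistent multiplies the expected cost by $1+o(1)$. ∎

**Theorem 5.7 (Unbiased Complexity of OneMax).** *For $r\ge3\log\log n$, $U_r(n)=(2+o(1))n/\log n$.*

*Proof.* The lower bound follows from Theorem 5.4. For the upper bound, we first give every position an address, extending the block coordinates of Doerr and Winzen (2012) and Bulanova and Buzdalov (2018) to the whole string. We then run a classical weighing scheme, in a Fourier form like that of Bshouty (2009), whose queries are cheap to construct.

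Let $x$ be the first query. To *build* a set $S\subseteq[n]$ means to query $x$ with the positions in $S$ flipped. Put $v_i=1$ if $x_i$ is wrong, and $v_i=-1$ otherwise. Building $S$ reveals $\sum_{i\in S}v_i$. Our goal is to build $\{i:v_i=1\}$.

Take at most $r-1$ built sets, and draw a prescribed number of uniformly random positions from each cell of their Venn diagram. Building the union of the drawn positions is an unbiased operation of arity at most $r$, because the cells are defined by which arguments differ from $x$ (Bulanova and Buzdalov, 2018, Lemma 1). In particular, any Boolean combination of two built sets costs one query.

**Addresses.** Let $\ell=\lceil\log n\rceil$ and $\kappa=\lfloor3\log\log n\rfloor-3$. The addresses are the $\ell$-bit expansions of $0,\dots,n-1$. We build sets $E_1,\dots,E_\ell$ whose membership vectors give a bijection from positions to addresses.

Suppose that $E_1,\dots,E_j$ are built. The positions whose membership vectors start with a given prefix of length $d\le j$ form a *cell of depth $d$*. Suppose also that every such cell has as many positions as there are addresses with its prefix.

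Put $j'=\max\{j-\kappa,0\}$ and go through the cells $C$ of depth $j'$. For each, apply one operation to $C$, to $E_{j'+1},\dots,E_j$, and to the part of $E_{j+1}$ built so far. These are at most $\kappa+2\le r-1$ sets. The operation keeps the part built so far and adds the required number of positions from every cell of depth $j$ inside $C$. This builds $E_{j+1}$ with $2^{j'}$ queries.

Each cell of depth at most $\ell-\kappa$ is built from its parent cell with one query. All addresses therefore cost $O(\ell+2^{\ell-\kappa})=O(n/\log^3n)$ queries. The same step with $j=\ell$ builds the positions of *any* prescribed set of addresses with $O(n/\log^3n)$ further queries.

**Weighings.** Let $\nu$ be the largest integer with $b:=\nu2^{\nu-1}\le n/\log n$. Then $b\ge n/(4\log n)$ and $\nu=(1-o(1))\log n$. Split the addresses into $\lceil n/b\rceil=O(\log n)$ groups of size at most $b$. Within each group, give the addresses distinct names $(B,s)$ with $s\in B\subseteq[\nu]$. There are exactly $b$ such names.

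Build every group. For each $i\in[\nu]$, also build the set $F_i$ of positions whose names satisfy $i\in B$ and $i<s$, and the set $F_i'$ of those whose names satisfy $i\in B$ and $i\ge s$. These $O(\log n)$ sets cost $O(n/\log^2n)$ queries.

For $a\subseteq[\nu]$, let
$$W_a=\Big(\mathop{\triangle}_{i\in a}F_i'\Big)\setminus\bigcup_{i\notin a}F_i,$$
where $\triangle$ denotes symmetric difference. Each union and each symmetric difference is obtained from one with fewer terms by one query. All the sets $W_a$ therefore cost at most $3\cdot2^\nu=O(n/\log^2n)$ queries.

Now build the intersection of every $W_a$ with every group. This takes
$$\lceil n/b\rceil\,2^\nu\le\frac{2(n+b)}\nu=(2+o(1))\frac n{\log n}$$
queries.

**Decoding.** Put $\chi_i=-1$ for $i\in a$, and $\chi_i=1$ otherwise. The indicator that a position named $(B,s)$ lies in $W_a$ is
$$\phi_{B,s}(\chi)=\frac{1-\prod_{i\in B,\,i\ge s}\chi_i}{2}\prod_{i\in B,\,i<s}\frac{1-\chi_i}{2}.$$
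This is a multilinear polynomial in the variables indexed by $B$. Its coefficient on $\prod_{i\in B}\chi_i$ is $(-1/2)^{\rho(s)}$, where $\rho(s)=|\{i\in B:i\le s\}|$.

Suppose that two different sign vectors $v,v'$ on one group give the same answers. Put $u=(v-v')/2$, extended by zero to unused names. Then $u$ has entries in $\{-1,0,1\}$. The multilinear polynomial $\sum u_{B,s}\phi_{B,s}$ vanishes on $\{-1,1\}^\nu$, so all its coefficients are zero.

Choose $B$ maximal under inclusion such that some $u_{B,s}\ne0$. The coefficient on $\prod_{i\in B}\chi_i$ is then $\sum_{s\in B}u_{B,s}(-1/2)^{\rho(s)}$. This is a nonempty signed sum of distinct powers of two, so it is nonzero, a contradiction.

The answers therefore determine $v$ at every address. Building $\{i:v_i=1\}$ takes $O(n/\log^3n)$ more queries, the last of which is the target. ∎
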